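# Multi-Object Conjugate Priors with Measurement-Independent Components under Poisson Birth

Claude

*Autonomous unpublished manuscript*

Abstract—**The generalized labeled multi-Bernoulli (GLMB) family solves the multi-object Bayes recursion exactly, but its components are indexed by association histories, whose number grows super-exponentially. We remove these histories from the solution. We assume labeled Poisson birth, survival and detection probabilities bounded away from one, parameters that depend on a label only through its birth time, and a summability condition on the single-object kernels. Every predicted and updated density is then exactly a series in components that do not depend on the measurements, with signed weights that obey a closed-form linear recursion. For additive nonsingular Gaussian noise on a fixed bounded region, birth rate at most $\lambda$, and any fixed $q>0$, a truncation to $\lambda^{O(1)}(T/\varepsilon)^q$ components stays within $L_1$-distance $\varepsilon$ of the labeled Bayes filter for $T$ steps, with probability at least $1-\varepsilon$, at any clutter rate. The exponent of $\lambda$ grows with the size of the region. For the unlabeled filter of a label-independent model, the bound does not depend on $\lambda$. In contrast, under a non-degeneracy condition, every accurate GLMB approximation needs exponentially many components in $\lambda$ after a single scan.**

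Index Terms—**Random finite set, conjugate prior, Poisson–Charlier expansion, Bayesian filtering, target tracking.**

## I. Introduction

Multi-object filtering estimates a varying collection of objects from detections that are noisy, incomplete and mixed with clutter. In the random finite set (RFS) formulation, the dynamics and the sensor are both built from three operations: thinning, Markov shift and superposition [2]. The resulting Bayes recursion is rarely tractable, which makes conjugate priors valuable.

Vo and Vo [1] proved that the generalized labeled multi-Bernoulli (GLMB) family is conjugate for the standard likelihood and closed under the Chapman-Kolmogorov equation, and that the same is true of the smaller $\delta$-GLMB family. Their result has been extended to multi-scan posteriors [5] and pairwise-Markov models [7]; see [6] for a survey. For Poisson birth, the Poisson multi-Bernoulli mixture (PMBM) is a more economical unlabeled conjugate prior [8], [9]. It remains conjugate for general target-generated measurements and arbitrary clutter [10].

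In all of these solutions a component is an association hypothesis. Each scan creates new components, and their number grows super-exponentially [3]. Implementations therefore truncate, by ranked assignment [3] or Gibbs sampling [4]. The $L_1$-error of one unnormalized truncation equals the discarded weight [3, Proposition 5], but this does not say how many components a recursion must keep. Moment filters [11], [12] avoid hypotheses, at the price of an approximation error that cannot be made arbitrarily small.

This paper strengthens the closure theorem of [1] for labeled Poisson birth, the birth model used in its tracking example. Under assumptions A1–A3 of Section II, we prove the following.

- If the single-object kernels satisfy a summability condition, the exact filter is a series in components that are fixed before any measurement arrives. Only the weights are updated (Proposition 6).
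- For nonsingular Gaussian noise on a bounded region, the number of components needed for a given accuracy is polynomial in the birth rate. It grows more slowly than any power of the horizon or the inverse accuracy, and does not depend on the clutter (Propositions 7 and 9). For linear Gaussian models on the whole space, with spectral radius at most one, it is quasi-polynomial in the birth rate (Proposition 10).
- No choice of GLMB parameters achieves this. Under a non-degeneracy condition, a GLMB needs exponentially many components in the birth rate (Proposition 8).

Several ingredients are known. Thinning, shift and superposition act on Poisson functionals by second quantization [13], [14], and the heavy-cell part of Lemma 3 is a density form of this fact. Han and Niles-Weed [15] used a related spectral argument to obtain dimension-free bounds for a single randomly permuted sample. Fixed expansions of nonlinear filters appear in [16], and computable mixture filters in [17]. Generating functions have been differentiated to filter Poisson counts [18] and to derive trackers [19]. Our lower bound exploits the classical fact that mixtures of i.i.d. sequences cannot reproduce negative correlation [20]. To our knowledge, the labeled recursion and the upper and lower bounds on its size are new.

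Section II fixes the model, and Section III expands its kernels. Section IV gives the exact recursion. Section V bounds the number of components, and Section VI specializes the bound to tracking models. Section VII concludes. Proofs are collected in the Appendix.

## II. Background

### A. Labeled RFS Conjugate Priors

All single-object spaces are Euclidean, possibly with a countable mark. We write $\langle f,g\rangle=\int fg$ and $v^X=\prod_{x\in X}v(x)$, and use the set integral of [2]. For integrable $v$,

$$\int v^X\delta X=e^{\langle v,1\rangle}.\tag{1}$$

The Poisson density with intensity $\nu$ is $\Pi_\nu(X)=e^{-\langle\nu,1\rangle}\nu^X$. The $L_1$-norm of a function of sets is $\|G\|=\int|G(X)|\delta X$.

A labeled set $\mathbf X$ has label set $\mathcal L(\mathbf X)$, and $\Delta(\mathbf X)$ is the indicator that its labels are distinct. A GLMB with $|\mathbb C|$ components is a probability density

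$$\Delta(\mathbf X)\sum_{c\in\mathbb C}w^{(c)}(\mathcal L(\mathbf X))\,[p^{(c)}]^{\mathbf X},\tag{2}$$

where $w^{(c)}\ge0$ and each $p^{(c)}(\cdot,\ell)$ is a probability density [1, Definition 4]. We call (2) a *signed GLMB* if the $w^{(c)}$ are real and the $p^{(c)}(\cdot,\ell)$ are real integrable functions.

### B. Multi-object Model

We use the standard model of [1, Sections IV-C and IV-D], with state space $\mathbb X=\mathbb R^d$ and measurement space $\mathbb R^{d'}$. Its parameters are the survival probability $p_S$, transition density $f$, detection probability $p_D$, single-object likelihood $g$, and integrable Poisson clutter intensity $\kappa$. All may vary with time. A label is a pair $(t,i)$, where $t$ is the time of birth, or *date*, and $i$ is an index. We assume throughout:

- **A1.** There are no objects before time 1. Births at time $t$ form a labeled Poisson RFS with integrable intensity $b_t$. Thus a Poisson number $n$ of i.i.d. states receive the labels $(t,1),\dots,(t,n)$.
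- **A2.** The parameters depend on a label only through its date.
- **A3.** $p_S,p_D\le\rho$ for some $\rho\in[1/2,1)$.

The *dated version* $X$ of $\mathbf X$ is obtained by discarding the indices and keeping the dates. Before conditioning on measurements, the dated state $X_k$ is Poisson. We denote its intensity by $\nu_k$.

The labeled predicted and updated densities are $\boldsymbol\pi_{k|k-1}$ and $\boldsymbol\pi_k$. All probability statements refer to measurements generated by the model.

## III. Standard Kernels

The dated transition kernel and the likelihood have the same structure, so we treat them together.

### A. Cells and Modes

**Definition 1** *A standard kernel $K(Y|X)$ retains each $x\in X$ independently with probability $P(x)\le\rho$, moves it to a point with density $f(\cdot|x)$, and adds an independent Poisson RFS with integrable intensity $b$.*

Fix an integrable input intensity $\nu$. The kernel maps $\Pi_\nu$ to $\Pi_{\nu^+}$, where $\nu^+=b+\int\nu(x)P(x)f(\cdot|x)dx$.

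Partition $\{P>0\}$ into countably many measurable *cells* $E_c$, and put

$$\mu_c=\int_{E_c}\nu,\qquad \nu_c^+=\int_{E_c}\nu(x)P(x)f(\cdot|x)dx.$$

Cells with $\mu_c=0$ are ignored. A cell is *light* if $\mu_c\le1-\rho$, and *heavy* otherwise. Set $(\theta_c,\chi_c)=(\mu_c,0)$ for light cells and $(\theta_c,\chi_c)=(1,1)$ for heavy cells.

Define $S_c:L_2(\nu_c^+)\to L_2(\nu1_{E_c})$ by

$$(S_c\psi)(x)=P(x)\int f(y|x)\psi(y)dy.\tag{3}$$

By Jensen's inequality, its norm is at most $\sqrt\rho$. Suppose that it is compact. Let $s_j$, $j\in\mathbb J_c$, be its non-zero singular values, with orthonormal singular functions satisfying $S_c\psi_j=s_j\phi_j$.

The elements of the disjoint union $\mathbb J$ of the $\mathbb J_c$ are called *modes*. For $j\in\mathbb J_c$, extend $\phi_j$ by zero outside $E_c$, and put

$$\beta_j=\nu_c^+\psi_j,\qquad\theta_j=\theta_c,\qquad\chi_j=\chi_c,\qquad\sigma_j=\sqrt{2-\rho}\,s_j.$$

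Note that $\sigma_j\le\bar\sigma\triangleq\sqrt{\rho(2-\rho)}<1$.

**Definition 2** *For $p\in(0,1/4]$, the $p$-load of the kernel, relative to $\nu$ and the cells, is*

$$R=\sum_c\theta_c^p\Big(1+\sum_{j\in\mathbb J_c}s_j^p\Big).\tag{4}$$

Multiplying $\nu$ by a constant leaves the singular values unchanged. Hence the contribution of a heavy cell does not increase when its population is scaled up. This is the source of the savings obtained below.

### B. Kernel Expansion

Let $\mathbb A$ be the set of finitely supported multi-indices $\alpha:\mathbb J\to\{0,1,\dots\}$. We write $s^\alpha=\prod_js_j^{\alpha_j}$ and $\alpha!=\prod_j\alpha_j!$. The symbol $\partial^\alpha$ always denotes a derivative at the origin.

Let $h=1-P$ on light cells and $h=1$ elsewhere, and let $\bar b=b+\sum_c\chi_c\nu_c^+$. For finitely supported $\xi,\zeta\in\mathbb R^{\mathbb J}$, define

$$F_\xi(X)=e^{-\sum_j\chi_j\xi_j\langle\nu,\phi_j\rangle}\Big[h+\sum_j\xi_j\phi_j\Big]^X,\tag{5}$$

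$$B_\zeta(Y)=e^{-\langle\bar b,1\rangle-\sum_j\chi_j\zeta_j\langle\beta_j,1\rangle}\Big[\bar b+\sum_j\zeta_j\beta_j\Big]^Y,\tag{6}$$

$$F^{(\alpha)}=\frac{s^\alpha}{\alpha!}\,\partial_\xi^\alpha F_\xi,\qquad B^{(\alpha)}=\partial_\zeta^\alpha B_\zeta.\tag{7}$$

Let $\|F\|_1$ and $\|F\|_2$ denote the norms in $L_1(\Pi_\nu)$ and $L_2(\Pi_\nu)$. For a function of the output, let $\|B\|_*^2=\int B^2/\Pi_{\nu^+}\,\delta Y$. Then $\|B\|\le\|B\|_*$.

**Lemma 3** *If $R<\infty$, then*

$$K(Y|X)=\sum_{\alpha\in\mathbb A}F^{(\alpha)}(X)B^{(\alpha)}(Y),\tag{8}$$

*with absolute convergence in $L_1(\Pi_\nu(X)\delta X\delta Y)$. Moreover,*

$$\|F^{(\alpha)}\|_2\,\|B^{(\alpha)}\|_*\le e^{R/2}\sigma^\alpha,\tag{9}$$

$$\sum_\alpha\|F^{(\alpha)}\|_1\|B^{(\alpha)}\|_*<\infty,\qquad\sum_\alpha\|F^{(\alpha)}\|_2\|B^{(\alpha)}\|<\infty.\tag{10}$$

On heavy cells, (8) is a Poisson–Charlier expansion about the Poisson law. On light cells, it is an expansion about the empty set.

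### C. Gaussian Noise

Call a kernel *Gaussian* if $f(y|x)=\mathcal N(y;m(x),Q)$, with $Q$ nonsingular and $m$ any measurable function. The date, if present, is either copied to the output or dropped, and $Q$ may depend on it.

For such a kernel, a *cubic cell* consists of the points of $\{P>0\}$ that have a given date and for which $Q^{-1/2}m(x)$ lies in a given unit cube of the integer lattice.

**Lemma 4** *For a cubic cell, $S_c$ is compact and $\sum_{j\in\mathbb J_c}s_j^p\le c_p$, where $c_p$ depends only on $p$ and the output dimension.*

## IV. Differential Generalized Labeled Multi-Bernoulli

### A. Differential GLMB

**Definition 5** *A differential GLMB ($\partial$-GLMB) is a function of the form*

$$\Delta(\mathbf X)\sum_{\alpha\in\mathbb D}w^{(\alpha)}(\mathcal L(\mathbf X))\,\partial_\zeta^\alpha\big(e^{a(\zeta)}[v_\zeta]^{\mathbf X}\big).\tag{11}$$

*Here the weights are real, $a$ is affine, and $v_\zeta$ is polynomial in $\zeta$, with coefficients integrable on $\mathbb X$. The index set $\mathbb D$ is downward closed, meaning that $\alpha'\le\alpha\in\mathbb D$ implies $\alpha'\in\mathbb D$. The number of components is $|\mathbb D|$.*

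### B. Special Cases

Every GLMB is a $\partial$-GLMB, with a possibly infinite index set. Take $a=0$ and $v_\zeta=\sum_c\zeta_cp^{(c)}$. The $n$th derivative in $\zeta_c$ is then $n![p^{(c)}]^{\mathbf X}$ if $|\mathbf X|=n$, and zero otherwise.

In the other direction, replace each derivative in a finite sum (11) by a forward difference with step $r$. Since $\mathbb D$ is downward closed, only the points $\zeta=r\alpha$ with $\alpha\in\mathbb D$ are used. A $\partial$-GLMB with $N$ components is therefore a pointwise limit of signed GLMBs with $N$ components, so the two component counts are comparable.

### C. Multi-object Conjugate Prior and Chapman-Kolmogorov Prediction

Let $K_k$ be the dated transition kernel from time $k-1$ to time $k$, with input intensity $\nu_{k-1}$. Denote its functions (7) by $F_k^{(\alpha)}$ and $B_k^{(\alpha)}$, $\alpha\in\mathbb A_k$. At time 1 we have $\mathbb A_1=\{0\}$, $F_1^{(0)}=1$ and $B_1^{(0)}=\Pi_{\nu_1}$.

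The multi-object likelihood $g_k(Z|X)$ is also a standard kernel, with input intensity $\nu_k$. Denote its functions by $\tilde F_k^{(\alpha)}$ and $\tilde B_k^{(\alpha)}$, $\alpha\in\tilde{\mathbb A}_k$.

For a label set $L$, let $L_t=\{i:(t,i)\in L\}$. For $n\ge0$ and a finite set $I$ of indices, let

$$u(n,I)=\begin{cases}(n-|I|)!/n!,&I\subseteq\{1,\dots,n\},\\0,&\text{otherwise.}\end{cases}\tag{12}$$

**Proposition 6** *Assume A1–A3, and that each $K_k$ and $g_k$ has finite $p$-load. For almost every measurement sequence, the predicted and updated densities are the $\partial$-GLMBs*

$$\boldsymbol\pi_{k|k-1}(\mathbf X)\propto\Delta(\mathbf X)\sum_{\alpha\in\mathbb A_k}w_k^{(\alpha)}(\mathcal L(\mathbf X))\,B_k^{(\alpha)}(X),\tag{13}$$

$$\boldsymbol\pi_k(\mathbf X)\propto\Delta(\mathbf X)\sum_{\alpha\in\mathbb A_k}\sum_{\alpha'\in\tilde{\mathbb A}_k}w_k^{(\alpha)}(\mathcal L(\mathbf X))\tilde B_k^{(\alpha')}(Z_k)\;\tilde F_k^{(\alpha')}(X)B_k^{(\alpha)}(X).\tag{14}$$

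*Both series converge absolutely in $L_1$. The weight vector is $w_k(L)=u(|L_k|,L_k)W_k(L)$, where*

$$W_1=1,\qquad W_{k+1}(L)=M_k(L_k)\,W_k(L),\tag{15}$$

*and each entry of this matrix-vector product converges absolutely. For $\alpha'\in\mathbb A_{k+1}$ and $\alpha\in\mathbb A_k$,*

$$M_k(I)_{\alpha',\alpha}=\frac{s^{\alpha'}}{\alpha'!}\sum_{n\ge0}\frac{u(n,I)}{n!}\,\partial_\xi^{\alpha'}\partial_\zeta^\alpha\partial_\omega^n\,G_k,\tag{16}$$

$$G_k(\xi,\zeta,\omega)=e^{a-\langle\kappa,1\rangle+\langle v,1-p_D\rangle}\prod_{z\in Z_k}\big(\kappa(z)+\langle v,p_D\,g(z|\cdot)\rangle\big),\tag{17}$$

*where*

$$v(x)=\Big(h+\sum_j\xi_j\phi_j\Big)(x)\,\Big(\bar b+\sum_j\zeta_j\beta_j\Big)(x)\;\omega^{1[x\text{ has date }k]}.$$

*Here $s,h,\phi$ belong to $K_{k+1}$, and $\bar b,\beta$ belong to $K_k$. The affine function $a(\xi,\zeta)$ is the sum of the scalar exponents in the corresponding (5) and (6).*

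*Dropping $\Delta$ and replacing $w_k$ by $W_k(\emptyset)$ in (13) and (14) gives the densities of the dated state. If no parameter depends on the label, these dated forms also hold with dates omitted throughout, and give the unlabeled densities.*

The components $B_k^{(\alpha)}$ and $\tilde F_k^{(\alpha')}B_k^{(\alpha)}$, and their index sets, are determined by the model alone. The measurements enter only through the weights. The sum over association maps in [1, Propositions 7 and 11] is replaced by the single product over $Z_k$ in (17).

The dependence of a weight on the label set is the matrix product (15), with one factor per date. Since $u(n,\emptyset)=1$, the matrix $M_k(\emptyset)$ is obtained by setting $\omega=1$ in (17).

## V. Stronger Results

The series in Proposition 6 are infinite. This section shows that they can be truncated in advance, with a guarantee for the entire recursion.

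### A. Number of Components

For any of the kernels, and a threshold $\tau\in(0,1]$, let

$$\mathbb A(\tau)=\{\alpha\in\mathbb A:\ \theta^\alpha\ge\tau,\ \sigma^\alpha\ge\tau\}.\tag{18}$$

This set is downward closed and does not depend on the measurements. The *truncated filter* restricts every multi-index in (13)–(15) to the corresponding set (18). It normalizes each density by the integral of its dated form.

**Proposition 7** *Assume A1–A3, and that $K_k$ and $g_k$ have $p$-load at most $R$ for all $k\le T$. For $\varepsilon\in(0,1]$, set*

$$C=\frac{3}{1-\bar\sigma^p},\qquad\eta=\frac{\varepsilon^2}{24T^2},\qquad\tau=\eta^2e^{-2CR}.$$

*Then each truncated prediction has at most $N$ components, and each truncated update at most $N^2$, where*

$$N=24\,e^{2CR}\,(T/\varepsilon)^{8p}.\tag{19}$$

*With probability at least $1-\varepsilon$, simultaneously for all $k\le T$, the truncated densities satisfy*

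$$\|\hat{\boldsymbol\pi}_{k|k-1}-\boldsymbol\pi_{k|k-1}\|\le\varepsilon,\qquad\|\hat{\boldsymbol\pi}_k-\boldsymbol\pi_k\|\le\varepsilon,$$

*and each is an $L_1$-limit of signed GLMBs with the same number of components. The size and error bounds also hold for the dated and unlabeled forms.*

The bound includes all errors accumulated by propagating truncated weights. It requires no stability of the filter and no lower bound on the likelihood.

### B. A Lower Bound for the GLMB Family

Let $b_1=\lambda b_0$, and let the clutter intensity at time 1 be $\lambda\kappa_0$. Keep $b_0,\kappa_0,p_S,p_D,f,g$ fixed as $\lambda$ grows.

Call the model *informative* if there are a measurable $\varsigma:\mathbb X\to\{-1,1\}$ and a bounded measurable function $\varphi$ on the measurement space such that

$$\langle b_0p_S,\bar\varsigma\rangle=0,\qquad\langle b_0p_Sp_D,\bar\varsigma\,\bar\varphi\rangle\ne0,\tag{20}$$

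where $\bar\varsigma(x)=\int f(y|x)\varsigma(y)dy$ and $\bar\varphi(x)=\int g(z|x)\varphi(z)dz$. In words, a detection says something about which of two equally likely halves of the state space the object moves to.

**Proposition 8** *For an informative model there are $c,\varepsilon_0>0$ such that, for all sufficiently large $\lambda$, every GLMB $\mathbf q_{Z_1}$ with at most $e^{c\lambda}$ components satisfies*

$$\mathbb E\,\|\boldsymbol\pi_{2|1}-\mathbf q_{Z_1}\|\ge\varepsilon_0.$$

*The weights and single-object densities of $\mathbf q_{Z_1}$ may be arbitrary measurable functions of $Z_1$.*

This covers $\delta$-GLMBs and mixtures of labeled multi-Bernoullis, whether obtained by pruning, sampling, merging or refitting. It makes no claim about unlabeled PMBM approximations.

## VI. Application to Multi-Target Tracking

We now bound the load for two classes of models. Assume A1–A3, and fix $\lambda\ge2$.

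### A. Non-linear Multi-target Model

Suppose that the transition and measurement kernels are Gaussian, and that each has at most $V\ge1$ non-empty cubic cells per date. This holds, for example, for time-invariant models with continuous motion and measurement functions, when $p_S$ and $p_D$ vanish outside a bounded region.

**Proposition 9** *For such a model, Proposition 6 applies. For every $q>0$ there is a constant $c$, depending only on $q,\rho,d,d'$, such that the conclusions of Proposition 7 hold with*

$$N\le\lambda^{cV}(T/\varepsilon)^q\qquad\text{whenever }\sup_t\langle b_t,1\rangle\le\lambda.$$

*If no parameter depends on the label, then for arbitrary integrable birth intensities the unlabeled filter satisfies them with*

$$N\le e^{cV}(T/\varepsilon)^q.$$

Neither bound involves the clutter intensity. The second is independent of the number of objects.

Remark: Take $d=d'=1$, $b_0=\mathcal N(\cdot;0,1)$, $f(\cdot|x)=g(\cdot|x)=\mathcal N(\cdot;x,1)$ and $p_S=p_D=\rho1_{[-1,1]}$. Then (20) holds with $\varsigma=\varphi=\mathrm{sign}$, so Propositions 8 and 9 both apply. At a sufficiently small fixed error, this model needs exponentially many GLMB components, but only polynomially many signed ones.

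### B. Linear Gaussian Multi-target Model

Let $f(y|x)=\mathcal N(y;Ax,Q)$ and $g(z|x)=\mathcal N(z;Hx,Q')$, with $Q$ and $Q'$ nonsingular. Suppose that $A$ has spectral radius at most one, as in the nearly constant velocity model. Suppose also that $b_t\le\lambda b_0$ for all $t$, where $b_0$ is a fixed finite Gaussian mixture.

**Proposition 10** *For such a model, Proposition 6 applies. For every $q>0$ there is a constant $c$, depending only on $q,\rho,A,H,Q,Q',b_0$, such that the conclusions of Proposition 7 hold with*

$$N\le\exp\big(c(\log\lambda)^D\big)(T/\varepsilon)^q,\qquad D=1+(d+1)\max(d,d').$$

### C. Computation

At $\omega=1$, (17) is the exponential of a polynomial multiplied by $|Z_k|$ further polynomials. The truncated matrix $M_k(\emptyset)$ requires its Taylor coefficients on a downward closed set of at most $N^2$ indices.

On this set, a product of power series costs $O(N^4)$ operations. So does the exponential, using the coefficient recursion obtained from $\partial e^a=e^a\partial a$. One step of the dated or unlabeled recursion therefore costs $O((1+|Z_k|)N^4)$ exact arithmetic operations. This count excludes the single-object integrals in (17) and the offline singular value decompositions.

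## VII. Conclusion

Under A1–A3 and finite load, the labeled multi-object Bayes recursion has an exact solution whose components do not depend on the measurements. For Gaussian noise on a bounded region, polynomially many components in the birth rate suffice, whereas the GLMB family can require exponentially many.

The assumptions are narrower than those of [1]. Multi-Bernoulli birth and index-dependent parameters are not covered. The constants are exponential in the number of cells, and the truncated densities may take negative values. The improvement is asymptotic, and we make no claim of a faster tracker for a few objects in a finely resolved region.

## Appendix

The generating functions below are exponentials of the form $e^av^X$. Replacing all coefficients by their absolute values and applying (1) gives an integrable majorant. This justifies differentiation under the set integral.

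**Proof of Lemma 3:** *Tagging.* Tag each output point with its cell of origin, or with 0 if it was superposed. Then $b$ and the $\nu_c^+$ live on disjoint copies of the output space.

Summing over tags maps the tagged $K$, $B_\zeta$ and $\Pi_{\nu^+}$ to the untagged ones. It preserves positivity and integrals, and does not increase $\|\cdot\|$. By the Cauchy–Schwarz inequality, it does not increase $\|\cdot\|_*$. We may therefore work with tagged outputs. Then $\bar b$ vanishes on the light copies and equals $\nu^+$ elsewhere.

*Norms.* Let $r_j=\langle\nu,(h-\chi_j)\phi_j\rangle$. For heavy modes $r_j=0$, and for light modes $r_j^2\le\mu_c\le1-\rho$. By (1) and orthonormality,

$$\int F_\xi F_{\xi'}\Pi_\nu\,\delta X=\exp\Big(\langle\nu,h^2-1\rangle+\sum_j(r_j\xi_j+r_j\xi_j'+\xi_j\xi_j')\Big),$$

$$\int\frac{B_\zeta B_{\zeta'}}{\Pi_{\nu^+}}\,\delta Y=\exp\Big(\langle\nu^+-\bar b,1\rangle+\sum_j\zeta_j\zeta_j'\Big).$$

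Here $h^2\le1$, and $\langle\nu^+-\bar b,1\rangle\le\sum_{c\text{ light}}\mu_c\le R$. For scalar variables,

$$\partial_\xi^n\partial_{\xi'}^n\,e^{r\xi+r\xi'+\xi\xi'}=n!\sum_{i=0}^n\binom ni\frac{r^{2i}}{i!}\le n!\,(1+r^2)^n.$$

Consequently

$$\|F^{(\alpha)}\|_2\le\frac{\sigma^\alpha}{\sqrt{\alpha!}},\qquad\|B^{(\alpha)}\|_*\le e^{R/2}\sqrt{\alpha!},\tag{21}$$

which proves (9).

For the $L_1$-norms, factor each of $\partial^\alpha F_\xi$ and $\partial^\alpha B_\zeta$ into its part on the light cells or copies and its remaining part. Apply the two generating identities with the light cells deleted. They show that the remaining part has second-moment norm, and hence $L_1$-norm, at most $\sqrt{\alpha!}$.

By (1), the light parts have $L_1$-norms at most

$$\prod_{j\text{ light}}\langle\nu,|\phi_j|\rangle^{\alpha_j}\qquad\text{and}\qquad\prod_{j\text{ light}}\langle|\beta_j|,1\rangle^{\alpha_j}.$$

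Each inner product is at most $\sqrt{\theta_j}$, by the Cauchy–Schwarz inequality. Thus

$$\|F^{(\alpha)}\|_1\le s^\alpha\sqrt{\theta^\alpha/\alpha!},\qquad\|B^{(\alpha)}\|\le\sqrt{\theta^\alpha\,\alpha!}.\tag{22}$$

By (21) and (22), both sums in (10) are at most $e^{R/2}\prod_j(1-\sigma_j\sqrt{\theta_j})^{-1}$. This is finite, because $\sigma_j\le\bar\sigma<1$ and

$$\sum_j\sigma_j\sqrt{\theta_j}\le\sum_j(\sigma_j\theta_j)^p\le2R.\tag{23}$$

*Identity.* Let $v,v'$ be measurable functions with values in $[0,1]$. By (1),

$$\int F_\xi\,v^X\Pi_\nu\,\delta X=\exp\Big(\langle\nu,vh-1\rangle+\sum_j\xi_j\langle\nu\phi_j,v-\chi_j\rangle\Big),$$

$$\int B_\zeta\,v'^{\,Y}\delta Y=\exp\Big(\langle\bar b,v'-1\rangle+\sum_j\zeta_j\langle\beta_j,v'-\chi_j\rangle\Big).$$

Integrate the right side of (8) against $v^Xv'^{\,Y}\Pi_\nu(X)$. Since $S_c\psi=\sum_{j\in\mathbb J_c}s_j\phi_j\langle\beta_j,\psi\rangle$, the result is the exponential of

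$$\langle\nu,vh-1\rangle+\langle\bar b,v'-1\rangle+\sum_c\int_{E_c}\nu\,(v-\chi_c)\,S_c(v'-\chi_c).$$

Using $S_c1=P$ and $\langle\nu_c^+,\psi\rangle=\int_{E_c}\nu\,S_c\psi$, we find that a cell of either type contributes

$$\int_{E_c}\nu\,\big[v(1-P+S_cv')-1\big].$$

The remaining terms are $\langle b,v'-1\rangle$ and $\int_{\{P=0\}}\nu(v-1)$. Together these form the logarithm of the joint probability generating functional of $\Pi_\nu(X)K(Y|X)$. Generating functionals determine finite signed measures on pairs of finite sets, so (8) follows. □

**Proof of Lemma 4:** Write $d$ for the output dimension. After an affine change of the output variable, we may assume that $Q$ is the identity and that $\int_{E_c}\nu Pm=0$. Then $|m(x)|^2\le d$ on $E_c$.

Let $\gamma$ be the standard Gaussian density, and let $\mu^+=\int_{E_c}\nu P$. Since $f(y|x)=\gamma(y)e^{m(x)\cdot y-|m(x)|^2/2}$, Jensen's inequality gives

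$$\nu_c^+(y)\ge\mu^+e^{-d/2}\gamma(y).$$

Let $f_n$ be obtained by keeping the terms of total degree less than $n$ in the Hermite expansion

$$f(y|x)=\gamma(y)\sum_\iota\frac{m(x)^\iota}{\iota!}\mathrm{He}_\iota(y).$$

Replacing $f$ by $f_n$ in (3) gives an operator of rank at most $n^d$. By orthogonality,

$$\int\frac{(f-f_n)^2}{\gamma}\,dy=\sum_{i\ge n}\frac{|m(x)|^{2i}}{i!}\le\frac{e^dd^n}{n!}.$$

The squared Hilbert–Schmidt distance between the two operators is therefore

$$\int_{E_c}\nu P^2\int\frac{(f-f_n)^2}{\nu_c^+}\,dy\,dx\le\frac{e^{3d/2}d^n}{n!}.$$

Hence $S_c$ is compact, and this quantity bounds the square of each singular value after the $n^d$ largest. It follows that

$$\sum_js_j^p\le1+\sum_{n\ge1}(n+1)^d\big(e^{3d/2}d^n/n!\big)^{p/2}<\infty.\qquad\square$$

**Proof of Proposition 6:** Let $J_k=\Pi_{\nu_1}(X_1)\prod_{t=2}^kK_t(X_t|X_{t-1})$, and let $n_t(X)$ count the points of $X$ with date $t$.

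By A1 and A2, we may generate the dated trajectories and the measurements first. We then number the objects of each date by an independent uniform permutation. Writing $L=\mathcal L(\mathbf X)$, the joint density of the labeled state at time $k$ and of $Z_{1:k-1}$ is therefore

$$\Delta(\mathbf X)\,u(|L_k|,L_k)\int J_k(X_{1:k-1},X)\prod_{t<k}u(n_t(X_t),L_t)\,g_t(Z_t|X_t)\,\delta X_{1:k-1}.\tag{24}$$

For any dated sets, the product of the factors $u$ sums to at most one over all assignments of indices to $X$ that give distinct labels. Indeed, $r\le n$ objects can receive distinct indices from $\{1,\dots,n\}$ in $n!/(n-r)!$ ways.

For $k\ge2$, define

$$W_k^{(\alpha)}(L)=\int F_k^{(\alpha)}(X_{k-1})\,J_{k-1}\prod_{t<k}u(n_t(X_t),L_t)\,g_t(Z_t|X_t)\,\delta X_{1:k-1}.\tag{25}$$

The likelihoods integrate to one, and $X_{k-1}$ has density $\Pi_{\nu_{k-1}}$. Hence, for any function $G$ of the dated state,

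$$\iint\Delta(\mathbf X)\,\big|w_k^{(\alpha)}(L)\,G(X)\big|\,\delta\mathbf X\,\delta Z_{1:k-1}\le\|F_k^{(\alpha)}\|_1\,\|G\|.\tag{26}$$

Substituting (8) for $K_k$ in (24) gives (13). Absolute convergence follows from (10) and (26).

Multiplying by the expansion of $g_k$ gives (14). By (26) and the Cauchy–Schwarz inequality, the absolute integral of its $(\alpha,\alpha')$ term over the state and all measurements is at most

$$\|F_k^{(\alpha)}\|_1\|B_k^{(\alpha)}\|_*\cdot\|\tilde F_k^{(\alpha')}\|_2\|\tilde B_k^{(\alpha')}\|.$$

This is summable by (10). A product of functions (5) and (6) is again of the form $e^av^X$, so (14) is a $\partial$-GLMB in the variables $(\xi,\zeta)$.

Next, substitute (8) for $K_k$ in the definition (25) of $W_{k+1}^{(\alpha')}$. The absolute integral of the $\alpha$ term, measurements included, is at most

$$\|F_k^{(\alpha)}\|_1\|B_k^{(\alpha)}\|_*\|F_{k+1}^{(\alpha')}\|_2,$$

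which is summable in $\alpha$. Fubini's theorem gives (15) with

$$M_k(I)_{\alpha',\alpha}=\int F_{k+1}^{(\alpha')}(X)\,u(n_k(X),I)\,g_k(Z_k|X)\,B_k^{(\alpha)}(X)\,\delta X.\tag{27}$$

There are countably many $(k,L,\alpha')$, so one null set of measurement sequences suffices.

It remains to evaluate (27). We have $F_{k+1,\xi}(X)B_{k,\zeta}(X)\omega^{n_k(X)}=e^av^X$, and we claim that

$$\int e^av^Xg_k(Z_k|X)\,\delta X=G_k.$$

For $v\ge0$, this says that a Poisson state with intensity $v$ produces Poisson measurements with intensity $\kappa(z)+\langle v,p_Dg(z|\cdot)\rangle$. For signed $v=v_+-v_-$, apply this identity to $v_++rv_-$ with $r\ge0$, and continue analytically to $r=-1$. Extracting Taylor coefficients gives (16).

The same argument without the factors $u$ proves the dated and unlabeled statements. □

The following lemma controls the accumulation of truncation errors.

**Lemma 11** *Consider a chain of $n$ standard kernels with $p$-loads at most $R$, in which the output intensity of each is the input intensity of the next. Let $J$ be the joint density of the chain, started from its Poisson input law. Let $\hat J$ be obtained by restricting each expansion (8) to $\mathbb A(\tau)$. With $C$ as in Proposition 7 and $\eta=\sqrt\tau\,e^{CR}$,*

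$$|\mathbb A(\tau)|\le\tau^{-2p}e^{CR},\qquad\|J-\hat J\|\le n\eta+(1+\eta)^n-1.$$

**Proof:** We count by Rankin's device of summing $p$th powers. By (23) and $-\log(1-x)\le x/(1-x)$,

$$\Sigma\triangleq\sum_\alpha(\theta^\alpha\sigma^\alpha)^p=\prod_j\big(1-(\theta_j\sigma_j)^p\big)^{-1}\le e^{2CR/3}.$$

Each element of $\mathbb A(\tau)$ contributes at least $\tau^{2p}$ to $\Sigma$. This proves the first bound.

Write each truncated kernel as $K'-K''$. Here $K'$ is the sum of the terms of (8) with $\theta^\alpha\ge\tau$, and $K''$ is the sum of those with $\theta^\alpha\ge\tau>\sigma^\alpha$.

In the tagged space, $B^{(\alpha)}(Y)$ vanishes unless $Y$ has exactly $\sum_{j\in\mathbb J_c}\alpha_j$ points in each light copy $c$. Thus $K'$ is $K$ restricted to the event $\prod_{c\text{ light}}\mu_c^{n_c}\ge\tau$, where $n_c$ counts the output points in copy $c$. In particular $0\le K'\le K$, and this remains true after summing over tags.

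Under the Poisson input, the $n_c$ are independent Poisson variables with means at most $\mu_c$. A pattern $(n_c)$ therefore has probability at most $\prod_c\mu_c^{n_c}$. Since $\mu_c\le1-\rho\le\bar\sigma$ on light cells,

$$\iint\Pi_\nu\,(K-K')\,\delta X\delta Y\le\tau^{1-p}\prod_{c\text{ light}}(1-\mu_c^p)^{-1}\le\eta.\tag{28}$$

Every index in $K''$ satisfies $\sigma^\alpha\le\tau^{1-2p}(\theta^\alpha\sigma^\alpha)^p$. Summing (9) over these indices gives

$$\sum\|F^{(\alpha)}\|_2\|B^{(\alpha)}\|_*\le e^{R/2}\tau^{1-2p}\,\Sigma\le\eta.\tag{29}$$

Let $J'$ be the chain built from the kernels $K'$. By (28) and the union bound, $\|J-J'\|\le n\eta$.

Give each space in the chain the norm $\|\cdot\|_*$ of its Poisson marginal. By the Cauchy–Schwarz inequality,

$$\Big(\int K'(Y|X)G(X)\,\delta X\Big)^2\le\Pi_{\nu^+}(Y)\int K(Y|X)\frac{G(X)^2}{\Pi_\nu(X)}\,\delta X.$$

So $K'$ has operator norm at most one. By (29), the kernel $|K''|$ has operator norm at most $\eta$.

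Expand $\hat J-J'$ according to the non-empty set of positions occupied by $K''$. The initial density has norm one, so a term with $i$ such positions has $L_1$-norm at most $\eta^i$. Summing gives $\|\hat J-J'\|\le(1+\eta)^n-1$. □

**Proof of Proposition 7:** By Lemma 11, each index set has at most $\eta^{-4p}e^{(1+4p)CR}\le N$ elements.

The unnormalized truncated prediction is (24) with every $K_t$ truncated. For the update, it is also multiplied by the truncated $g_k$. In both cases the earlier likelihoods are exact, as (27) shows.

Accordingly, let $J$ be the density of $X_{1:k}$ for a prediction, or of $(X_{1:k},Z_k)$ for an update. The chain has at most $T$ kernels, and $T\eta\le1$. Lemma 11 therefore gives $\|J-\hat J\|\le3T\eta$.

Let $m$ be the density of the relevant measurement history, and put

$$\mathcal E=\frac1m\int|J-\hat J|\prod_{t<k}g_t(Z_t|X_t)\,\delta X_{1:k}.$$

Then $\mathbb E[\mathcal E]\le3T\eta$. The factors $u$ sum to at most one, so the exact and truncated unnormalized labeled densities differ by at most $\mathcal Em$ in $L_1$. The same holds for their dated forms, and hence for the normalizing constants. When $\mathcal E<1$, the normalized error is therefore at most $2\mathcal E/(1-\mathcal E)$. This is less than $\varepsilon$ if $\mathcal E\le\varepsilon/4$.

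There are $2T$ densities. By Markov's inequality and the union bound, the probability that $\mathcal E>\varepsilon/4$ for any of them is at most $24T^2\eta/\varepsilon=\varepsilon$.

Finally, the generating exponentials are analytic $L_1$-valued functions of their parameters. The forward differences of Section IV-B thus converge in $L_1$ on the dated space. Almost surely, each truncated weight is an integral of the factors $u$ against a finite signed measure, as in (25). Multiplication by such a weight is a bounded map from dated to labeled $L_1$ functions. The signed GLMBs therefore converge in labeled $L_1$. □

**Proof of Proposition 8:** Let $I$ be the set of labels of date 1 present at time 2, and let $n=|I|$. Define

$$\varsigma_\ell=\varsigma(x_\ell),\qquad U=\sum_{\ell\in I}\varsigma_\ell,\qquad U'=\sum_{z\in Z_1}\varphi(z).$$

Under the model, $n$ is Poisson with mean $\bar n=\lambda\langle b_0,p_S\rangle$. The pair $(U,U')$ is compound Poisson, with bounded jumps and rate proportional to $\lambda$. By (20), $U$ has mean zero and variance $\bar n$, and its correlation $r$ with $U'$ is a non-zero constant.

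Let $\hat U$ be the best affine predictor of $U$ from $U'$. By the central limit theorem, $(U-\hat U)/\sqrt{\bar n}$ converges in law to $\mathcal N(0,1-r^2)$. Let $\Psi(s)$ be the probability that a centered Gaussian with variance $s\ge0$ lies in $[-1,1]$. This function is strictly decreasing.

Now fix a GLMB with at most $e^{r^2\bar n/32}$ components. For its component $c$, put

$$m_{c,\ell}=\langle p^{(c)}(\cdot,\ell),\varsigma\rangle,\qquad\Lambda_c=\sum_{\ell\in I}m_{c,\ell}^2.$$

Define the events

$$\mathcal H_c=\Big\{\Lambda_c\ge r^2\bar n/2,\ \ \sum_{\ell\in I}m_{c,\ell}\,\varsigma_\ell\ge\Lambda_c/2\Big\},$$

$$\mathcal G=\big\{|n-\bar n|\le\lambda^{2/3},\ |U|\le\lambda^{2/3},\ |U-\hat U|\le\sqrt{\bar n}\big\},\qquad\mathcal T=\mathcal G\setminus\bigcup_c\mathcal H_c.$$

*Probability of $\mathcal T$ under the GLMB.* Given $Z_1$, the component and the label set, the signs are independent with means $m_{c,\ell}$. If $\Lambda_c\ge r^2\bar n/2$, Hoeffding's inequality shows that $\mathcal H_c$ fails with probability at most $e^{-\Lambda_c/8}=o(1)$.

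Otherwise, for $|n-\bar n|\le\lambda^{2/3}$, the variance of $U$ is

$$n-\Lambda_c\ge(1-r^2/2)\bar n-\lambda^{2/3}.$$

By the Berry–Esseen theorem for independent bounded summands, every interval of length $2\sqrt{\bar n}$ then has probability at most $\Psi(1-r^2/2)+o(1)$. Both estimates are uniform, so

$$\mathbf q_{Z_1}(\mathcal T)\le\Psi(1-r^2/2)+o(1).$$

*Probability of $\mathcal T$ under the model.* We have $\Pr(\mathcal G)\to\Psi(1-r^2)$. By (24), the signs are exchangeable given $Z_1$ and the label set. Given $U$ as well, they are uniform on the sign vectors with sum $U$.

The entropy bound for binomial coefficients shows that there are at least $2^ne^{-U^2/n}/(n+1)$ such vectors. By Hoeffding's inequality, at most $2^ne^{-r^2\bar n/16}$ sign vectors lie in $\mathcal H_c$. On $\mathcal G$, the conditional probability of each $\mathcal H_c$ is therefore at most

$$\exp\big(-r^2\bar n/16+O(\lambda^{1/3})\big).$$

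A union bound over the components gives $\Pr(\mathcal T)\ge\Psi(1-r^2)-o(1)$.

The $L_1$-distance between two probability densities is at least twice the difference of the probabilities they assign to any event. The claim follows with $\varepsilon_0=\Psi(1-r^2)-\Psi(1-r^2/2)$. □

**Proof of Proposition 9:** Take $p=\min(q/8,1/4)$ and use cubic cells. Without dates, Lemma 4 gives $R\le V(1+c_p)$.

With dates, the objects of age $a$ have total intensity at most $\lambda\rho^a$. Since $\theta_c\le\min\{1,\mu_c/(1-\rho)\}$,

$$R\le V(1+c_p)\sum_{a\ge0}\min\Big\{1,\frac{\lambda\rho^a}{1-\rho}\Big\}^p=O(V\log\lambda),$$

uniformly in time. Substituting into (19) proves both bounds. □

**Proof of Proposition 10:** Take $p$ and the cells as above. Below, $c'$ denotes constants depending only on the parameters listed in the statement.

The intensity of objects of age $a$ is at most $\lambda\rho^a$ times the Gaussian mixture obtained by propagating $b_0$ for $a$ steps. By the Jordan form, $\|A^a\|\le c'(1+a)^{d-1}$. The means and standard deviations in this mixture are therefore at most $c'(1+a)^d$.

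For either kernel, consider the cell of age $a$ whose lattice cube has corner $i$. An exponential moment bound gives

$$\theta_c\le\min\{1,\Lambda e^{-\varrho(a,i)}\},\qquad\varrho(a,i)=a\log\frac1\rho+\frac{|i|}{(1+a)^d},$$

where $\Lambda=c'\lambda\ge1$. At most $c'(1+r)^D$ pairs $(a,i)$ have $\varrho(a,i)\le r$. Hence

$$\sum_c\theta_c^p\le\int_{\log\Lambda}^\infty c'(1+r)^D\,p\,\Lambda^pe^{-pr}\,dr=O\big((\log\lambda)^D\big).$$

Lemma 4 gives the same order for the load, uniformly in time. Substituting into (19) completes the proof. □

## References

[1] B.-T. Vo and B.-N. Vo, "Labeled random finite sets and multi-object conjugate priors," *IEEE Trans. Signal Processing*, vol. 61, no. 13, 2013.

[2] R. Mahler, *Statistical Multisource-Multitarget Information Fusion*, Artech House, 2007.

[3] B.-N. Vo, B.-T. Vo, and D. Phung, "Labeled random finite sets and the Bayes multi-target tracking filter," *IEEE Trans. Signal Processing*, vol. 62, no. 24, 2014.

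[4] B.-N. Vo, B.-T. Vo, and H. G. Hoang, "An efficient implementation of the generalized labeled multi-Bernoulli filter," *IEEE Trans. Signal Processing*, vol. 65, no. 8, 2017.

[5] B.-N. Vo and B.-T. Vo, "A multi-scan labeled random finite set model for multi-object state estimation," *IEEE Trans. Signal Processing*, vol. 67, no. 19, 2019.

[6] B.-N. Vo, B.-T. Vo, T. T. D. Nguyen, and C. Shim, "An overview of multi-object estimation via labeled random finite set," arXiv:2409.18531, 2024.

[7] R. Mahler, "A general pairwise-Markov GLMB filter," engrXiv preprint, 2026.

[8] J. L. Williams, "Marginal multi-Bernoulli filters: RFS derivation of MHT, JIPDA and association-based MeMBer," *IEEE Trans. Aerospace & Electronic Systems*, vol. 51, no. 3, 2015.

[9] Á. F. García-Fernández, J. L. Williams, K. Granström, and L. Svensson, "Poisson multi-Bernoulli mixture filter: Direct derivation and implementation," *IEEE Trans. Aerospace & Electronic Systems*, vol. 54, no. 4, 2018.

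[10] Á. F. García-Fernández, Y. Xia, and L. Svensson, "Poisson multi-Bernoulli mixture filter with general target-generated measurements and arbitrary clutter," arXiv:2210.12983, 2022.

[11] R. Mahler, "Multitarget Bayes filtering via first-order multitarget moments," *IEEE Trans. Aerospace & Electronic Systems*, vol. 39, no. 4, 2003.

[12] I. Schlangen, E. Delande, J. Houssineau, and D. Clark, "A second-order PHD filter with mean and variance in target number," arXiv:1704.02084, 2017.

[13] D. Surgailis, "On multiple Poisson stochastic integrals and associated Markov semigroups," *Probability and Mathematical Statistics*, vol. 3, 1984.

[14] D. Applebaum and J. van Neerven, "Second quantisation for skew convolution products of measures in Banach spaces," *Electronic Journal of Probability*, vol. 19, no. 11, 2014.

[15] Y. Han and J. Niles-Weed, "Approximate independence of permutation mixtures," arXiv:2408.09341, 2024.

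[16] S. Lototsky, R. Mikulevicius, and B. L. Rozovskii, "Nonlinear filtering revisited: A spectral approach," *SIAM J. Control and Optimization*, vol. 35, no. 2, 1997.

[17] O. Papaspiliopoulos and M. Ruggiero, "Optimal filtering and the dual process," *Bernoulli*, vol. 20, no. 4, 2014.

[18] K. Winner and D. Sheldon, "Probabilistic inference with generating functions for Poisson latent variable models," *Advances in Neural Information Processing Systems*, 2016.

[19] R. Streit, C. Degen, and W. Koch, "The pointillist family of multitarget tracking filters," arXiv:1505.08000, 2015.

[20] P. Diaconis and D. Freedman, "Finite exchangeable sequences," *Annals of Probability*, vol. 8, no. 4, 1980.
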